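# Monotone Change of Variables Using Finite Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-of-variable models represent a complicated distribution as the image of a simple one. Their expressiveness rests on the multivariate probability integral transform of Zhang, Sadeghi and Giannakis: a continuous random vector with independent entries can be carried to any target by a non-decreasing map. Conditional quantiles do not deliver the asserted monotonicity, while the standard proofs that do deliver it rely on convex potentials or optimal couplings. This paper gives a short proof that needs neither. A grid of source quantiles is matched to a target sample, and a subsequence of these matchings is shown to converge almost surely. The main tools are one diagonal extraction and Fubini's theorem, and nothing is assumed about the target. Universal approximation by Sylvester maps follows in a few lines. Explicit examples show where the original statements need qualification.

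## 1 Introduction

Many probabilistic models produce their samples by transforming noise. In one dimension, nothing is lost by doing so. The probability integral transform (PIT) composes the cumulative distribution function (cdf) of the noise with the quantile function of the target, and the resulting non-decreasing map reproduces the target exactly. Zhang, Sadeghi and Giannakis [19] base their non-injective change-of-variable (NCoV) priors on a $d$-dimensional version of this fact [19, Theorem 3.1], from which they derive an approximation result [19, Theorem 3.5].

Their proof applies conditional quantiles one coordinate at a time, which is the construction of Rosenblatt [16] and Knothe [12]. It produces the right distribution, and a triangular Jacobian with nonnegative diagonal. Such a Jacobian need not be positive semidefinite, however, and positive semidefiniteness is the monotonicity criterion adopted in [19].

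Optimal transport does supply monotone maps. Brenier's theorem [3] has elementary proofs by Gangbo [8] and Ball [2], both of which construct and differentiate a convex potential. For targets without moment assumptions, the standard argument, and the simplest we know of, is McCann's [13]. It takes a weak limit of discrete couplings, shows that the limit is cyclically monotone, obtains a potential from Rockafellar's theorem [14], and invokes the almost-everywhere (a.e.) differentiability of convex functions.

For the multivariate PIT, all four of these stages can be dropped. This paper makes three contributions.

- i) The multivariate PIT is proved directly from finite matchings, using only the exchange of two partners. The proof needs no conditional distribution, weak compactness of measures, convex potential, or differentiation theorem.
- ii) The proof covers every target cdf, matches it at every point, and yields a short proof of universal approximation by Sylvester maps.
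- iii) Examples show that the domain of monotonicity must in general be specified, and that inequality (9b) of [19] fails in dimension two. A valid replacement is given.

The existence of monotone transport maps is classical. What is offered here is the shorter route to it, whose ingredients are credited in Appendix D.

## 2 Problem setup

Let $\mathbf Z=[Z_1,\dots,Z_d]^\top$ have independent entries with continuous cdfs $P_1,\dots,P_d$ and joint cdf $P_{\mathbf Z}$. Write $P_i^{-1}(u):=\inf\{t:P_i(t)\ge u\}$ for $0<u<1$. We use the elementary univariate facts that $P_i(Z_i)$ is uniform on $(0,1)$, that $P_i^{-1}$ is strictly increasing, and that $P_i^{-1}(P_i(Z_i))=Z_i$ almost surely (a.s.). In particular, $\mathbf Z$ lies a.s. in the open box

$$\mathcal B:=\{\mathbf z\in\mathbb R^d:\ 0<P_i(z_i)<1\text{ for all }i\}.\tag{1}$$

This box is $\mathbb R^d$ for a Gaussian source and $(0,1)^d$ for a standard uniform one. Measurability of a function of $\mathbf Z$ refers to the completed law of $\mathbf Z$.

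In [19, Appendix A], a map $f$ is taken to be non-decreasing when its Jacobian satisfies $J_f\succeq\mathbf 0$. We use the derivative-free form of this condition. A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if

$$\langle\mathbf z-\mathbf z',\,\mathbf y-\mathbf y'\rangle\ge0\qquad\text{for all }(\mathbf z,\mathbf y),(\mathbf z',\mathbf y')\in\Gamma,\tag{2}$$

and $f$ is *non-decreasing* on a set if its graph over that set is monotone. On an open set, taking $\mathbf z'=\mathbf z+t\mathbf v$ and letting $t\to0$ gives $\mathbf v^\top J_f(\mathbf z)\mathbf v\ge0$ wherever $f$ is differentiable. Taking $\mathbf v$ to be the $i$-th coordinate vector $\mathbf e_i$ shows that $f_i$ is non-decreasing in $z_i$. Under the alternative reading, that $f$ preserves the entrywise order, the theorem would be false (Section 4).

## 3 Change of variables using finite matchings

We first describe the idea and then state the results. Complete proofs are given in the appendices.

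### 3.1 Quantile functions via sorting

When $d=1$, the quantile map can be approximated by pairing a grid of source quantiles with a target sample in increasing order. This pairing is also the one that maximizes the sum of products. The latter description makes sense in every dimension, with inner products in place of products. A maximizing pairing satisfies (2), since otherwise two points would gain by exchanging partners.

### 3.2 Multivariate PIT via matching

It remains to show that the matched values converge as the grid is refined. They could fail to do so by escaping to infinity, or by oscillating. Inequality (2) rules out both along a suitable subsequence. Escape near $\mathbf z\in\mathcal B$ would confine $\mathbf Z$ to a half-space with $\mathbf z$ on its boundary. Oscillation of the $i$-th entry across a given level can occur at no more than one point on each line parallel to $\mathbf e_i$. This leads to the main result.

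**Theorem 3.1** (Multivariate PIT). *Let $\mathbf Z$ have independent entries with continuous cdfs, and let $Q$ be any cdf on $\mathbb R^d$. There is a measurable $f^*:\mathbb R^d\to\mathbb R^d$, non-decreasing on $\mathcal B$, such that*

$$P_{f^*(\mathbf Z)}(\mathbf v)=Q(\mathbf v)\qquad\text{for all }\mathbf v\in\mathbb R^d.\tag{3}$$

*If the target has bounded support, $f^*$ can be taken non-decreasing on all of $\mathbb R^d$.*

**Remark 3.2** (Comparison with the original statement). Theorem 3.1 of [19] assumes that $Q$ is differentiable a.e. and asserts (3) a.e. Neither restriction is needed here, and $\mathbf Z$ need not have a probability density function (pdf).

**Remark 3.3** (Domain of monotonicity). The map is globally non-decreasing if $\mathcal B=\mathbb R^d$ or the target is bounded. Otherwise we set it to zero off $\mathcal B$. Then $J_{f^*}\succeq\mathbf 0$ at every point of differentiability outside the Lebesgue-null boundary of $\mathcal B$, so the Jacobian criterion of [19] is still met. Inequality (2) cannot always hold on the whole space, even for $d=1$ (Section 4).

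### 3.3 Universal approximation via Sylvester maps

Fix a bounded measurable $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *Sylvester NCoV* is a map

$$f(\mathbf z)=\mathbf z+\mathbf A\sigma(\mathbf W\mathbf z+\mathbf c),\tag{4}$$

where $\mathbf A\in\mathbb R^{d\times m}$, $\mathbf W\in\mathbb R^{m\times d}$, $\mathbf c\in\mathbb R^m$, the width $m$ is arbitrary, and $\sigma$ acts entrywise.

**Theorem 3.4** (Universal approximation). *In Theorem 3.1, suppose that $P_{\mathbf Z}$ and $Q$ have pdfs and that $Q$ is Lipschitz. For every $\epsilon>0$ there are a Sylvester NCoV $f$, and cdfs $\tilde P,\tilde Q$ with pdfs vanishing outside compact sets $E_p,E_q$, such that $f^*$ carries $\tilde P$ to $\tilde Q$ and*

$$\|P_{\mathbf Z}-\tilde P\|_\infty<\epsilon,\qquad\|Q-\tilde Q\|_\infty<\epsilon,\tag{5a}$$

$$\|f(\mathbf z)-f^*(\mathbf z)\|<\epsilon\quad\text{for all }\mathbf z\in E_p,\tag{5b}$$

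$$\|P_{f(\mathbf Z)}-Q\|_\infty<\epsilon.\tag{5c}$$

*If $d=1$, then in addition $|P_{\mathbf Z}-Q\circ f|<\epsilon$ on $E_p$.*

**Remark 3.5** (The cdf inequality). Bounds (5a) and (5b) are (8) and (9a) of [19], with no exceptional null set. Inequality (9b) of [19] asserts, in every dimension, that $|P_{\mathbf Z}-Q\circ f|<\epsilon$ a.e. on any subset of $E_p$ on which $f^*$ is injective and right-continuous. This is false for $d=2$. It is replaced here by (5c), which compares the model's cdf directly with the target.

## 4 Analytical tests

The following examples show that the qualifications above are necessary. Let $Q_0$ be the cdf of the uniform distribution on the checkerboard

$$\big([0,\tfrac12]\times[\tfrac12,1]\big)\cup\big([\tfrac12,1]\times[0,\tfrac12]\big).$$

Its marginals are uniform, so $Q_0$ is Lipschitz. Verifications are given in Appendix C.

### 4.1 Tests of monotonicity

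**Proposition 4.1.**

- i) *If $Z$ is uniform on $[0,1]$, no $f:\mathbb R\to\mathbb R$ that is non-decreasing on all of $\mathbb R$ makes $f(Z)$ standard Gaussian.*
- ii) *If $\mathbf Z$ is uniform on $[0,1]^2$, no map that preserves the entrywise order on a set of full probability carries $P_{\mathbf Z}$ to $Q_0$.*
- iii) *The conditional quantile map can violate $J_f\succeq\mathbf 0$ at every point, even for a Gaussian source and target.*

### 4.2 Test of the cdf inequality

**Proposition 4.2.** *Let $\mathbf Z$ be uniform on $[0,1]^2$, $Q=Q_0$, and $\epsilon=1/200$. Let $\tilde P,\tilde Q$ satisfy (5a) and have pdfs vanishing outside compact sets $E_p,E_q$. Let $f^*$ be a non-decreasing map, or the conditional quantile map, carrying $\tilde P$ to $\tilde Q$. Then there is a compact $E\subset E_p$ of positive Lebesgue measure such that $f^*|_E$ is injective and continuous, and*

$$P_{\mathbf Z}(\mathbf z)-Q(\mathbf y)>\tfrac18\qquad\text{whenever }\mathbf z\in E\text{ and }\|\mathbf y-f^*(\mathbf z)\|<\epsilon.$$

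Taking $\mathbf y=f(\mathbf z)$ shows that no $f$ satisfies both (9a) and (9b) of [19], however the truncations are chosen.

## 5 Conclusions and outlook

A non-decreasing map from independent continuous noise to an arbitrary target was obtained as an a.s. limit of finite matchings. A single two-point inequality gives the monotonicity of the limit, the boundedness of the matched values, and their convergence. The argument makes no claim about uniqueness or rates, neither of which is part of the theorem. A natural next question is whether the line argument can be made quantitative enough to bound the width in (4).

## A Proof of Theorem 3.1

**Theorem A.1** (Multivariate PIT, restated). *Let $\mathbf Z$ have independent entries with continuous cdfs, and let $Q$ be any cdf on $\mathbb R^d$. There is a measurable $f^*:\mathbb R^d\to\mathbb R^d$, non-decreasing on $\mathcal B$, such that $f^*(\mathbf Z)$ has cdf $Q$. If the target has bounded support, $\mathcal B$ can be replaced by $\mathbb R^d$.*

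*Proof.* **Step 1: Finite matchings.** Fix points $\mathbf v_1,\mathbf v_2,\dots$ in the support of the target whose empirical distributions converge to $Q$. Almost every i.i.d. sample will do, by the strong law of large numbers applied to the cdf at rational points. Round $\mathbf Z$ to a grid of quantiles by setting

$$Z_i^n:=P_i^{-1}\!\left(\frac{\lceil n^2P_i(Z_i)\rceil}{n^2+1}\right),\qquad i=1,\dots,d.$$

By independence, $\mathbf Z^n$ is uniform on $N:=n^{2d}$ points. Since $P_i^{-1}$ has at most countably many discontinuities, $\mathbf Z^n\to\mathbf Z$ a.s.

List the $N$ grid points, followed by the first $n$ points of a fixed enumeration of $\mathbb Q^d$ (repetitions are allowed). Pair this list bijectively with $\mathbf v_1,\dots,\mathbf v_{N+n}$ so as to maximize the sum of inner products, and let $\Gamma_n$ be the set of pairs. Exchanging the partners in $(\mathbf z,\mathbf y)$ and $(\mathbf z',\mathbf y')$ lowers the sum by $\langle\mathbf z-\mathbf z',\mathbf y-\mathbf y'\rangle$, so $\Gamma_n$ is monotone.

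Let $\mathbf Y^n$ be the partner of the grid entry $\mathbf Z^n$. It is uniform over all but $n$ of the $N+n$ target entries, and $n/N\to0$. Hence $\mathbf Y^n$ converges in distribution to $Q$.

**Step 2: The limit set.** The functions $\mathbf w\mapsto\min\{1,\operatorname{dist}(\mathbf w,\Gamma_n)\}$ on $\mathbb R^{2d}$ are bounded and 1-Lipschitz. A diagonal subsequence converges at all rational points, and therefore everywhere. From now on $n$ runs through this subsequence. Define

$$\Gamma:=\{\mathbf w:\operatorname{dist}(\mathbf w,\Gamma_n)\to0\},\qquad\Gamma(\mathbf z):=\{\mathbf y:(\mathbf z,\mathbf y)\in\Gamma\}.$$

As the zero set of the Lipschitz limit function, $\Gamma$ is closed and contains every cluster point of every sequence $\mathbf w_n\in\Gamma_n$. It is monotone, because (2) passes to the limit.

**Step 3: No escape.** *If $(\mathbf z_n,\mathbf y_n)\in\Gamma_n$ and $\mathbf z_n\to\mathbf z\in\mathcal B$, then $(\mathbf y_n)$ is bounded.*

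Otherwise, along a subsequence, $\|\mathbf y_n\|\to\infty$ and $\mathbf y_n/\|\mathbf y_n\|\to\mathbf u\ne\mathbf 0$. Monotonicity of $\Gamma_n$ gives

$$\left\langle\mathbf z_n-\mathbf Z^n,\ \frac{\mathbf y_n-\mathbf Y^n}{\|\mathbf y_n\|}\right\rangle\ge0\quad\text{a.s.}$$

Since $\mathbf Y^n$ converges in distribution, $\mathbf Y^n/\|\mathbf y_n\|\to\mathbf 0$ in probability. Taking the limit in probability yields $\langle\mathbf z-\mathbf Z,\mathbf u\rangle\ge0$ a.s. But by (1) and independence, there is positive probability that $(Z_i-z_i)u_i>0$ for every $i$ with $u_i\ne0$. This is a contradiction.

**Step 4: No oscillation.** *Almost surely, $\Gamma(\mathbf Z)$ has at most one element.*

If $\Gamma(\mathbf z)$ has two elements, then for some $i$ and some rational $r$, the point $\mathbf z$ belongs to

$$S_{i,r}:=\{\mathbf z:\ y_i<r<y_i'\ \text{ for some }\mathbf y,\mathbf y'\in\Gamma(\mathbf z)\}.$$

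This set is Borel, being the intersection of the projections of the $\sigma$-compact sets $\Gamma\cap\{y_i<r\}$ and $\Gamma\cap\{y_i>r\}$. It cannot contain both $\mathbf z$ and $\mathbf z+t\mathbf e_i$ with $t>0$. Indeed, an element of $\Gamma(\mathbf z)$ with $i$-th entry above $r$ and an element of $\Gamma(\mathbf z+t\mathbf e_i)$ with $i$-th entry below $r$ would violate (2).

Thus $S_{i,r}$ meets each line parallel to $\mathbf e_i$ at most once. As $Z_i$ is atomless and independent of the other entries, Fubini's theorem gives $\Pr(\mathbf Z\in S_{i,r})=0$. The claim follows by a countable union over $(i,r)$.

**Step 5: Conclusion.** Because of the appended rational points, each $\mathbf z\in\mathcal B$ admits $(\mathbf z_n,\mathbf y_n)\in\Gamma_n$ with $\mathbf z_n\to\mathbf z$. By Step 3, $(\mathbf y_n)$ has a cluster point, which lies in $\Gamma(\mathbf z)$ by Step 2. Choose any $f^*(\mathbf z)\in\Gamma(\mathbf z)$ for $\mathbf z\in\mathcal B$, and set $f^*=\mathbf 0$ elsewhere. Then $f^*$ is non-decreasing on $\mathcal B$. For a bounded target, $(\mathbf y_n)$ is automatically bounded, so we can instead choose $f^*(\mathbf z)\in\Gamma(\mathbf z)$ at every $\mathbf z\in\mathbb R^d$.

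For almost every outcome, $\mathbf Z^n\to\mathbf Z\in\mathcal B$ and, by Step 4, $\Gamma(\mathbf Z)=\{f^*(\mathbf Z)\}$. For such an outcome, $(\mathbf Y^n)$ is bounded by Step 3, and its only possible cluster point is $f^*(\mathbf Z)$ by Step 2. Hence $\mathbf Y^n\to f^*(\mathbf Z)$ a.s. Each $\mathbf Y^n$ is a Borel function of $\mathbf Z$, so $f^*$ is measurable. By Step 1, $f^*(\mathbf Z)$ has cdf $Q$. $\square$

## B Proof of Theorem 3.4

We need the classical density of sigmoidal sums [6, 10, 11], and include its standard proof.

**Lemma B.1.** *Every continuous real function on a compact $K\subset\mathbb R^d$ is a uniform limit of finite sums $\sum_ja_j\sigma(\mathbf w_j^\top\mathbf z+c_j)$.*

*Proof.* The functions $\exp(\mathbf w^\top\mathbf z)$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it therefore suffices to approximate $h(t)=e^t$ on a compact interval. Given $\eta>0$, partition the interval by points $t_0<\dots<t_M$ with a common spacing $s$ so small that $h$ varies by at most $\eta$ on each piece. Put

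$$h_\lambda(t):=h(t_0)\sigma(\lambda)+\sum_{j=1}^M\big(h(t_j)-h(t_{j-1})\big)\,\sigma\big(\lambda(t-t_j)\big).$$

As $\lambda\to\infty$, we have $\sigma(\lambda)\to1$ and $\sigma(\lambda(t-t_j))\to\mathbb 1\{t\ge t_j\}$ uniformly on $|t-t_j|\ge s/2$. The corresponding staircase function is within $\eta$ of $h$. For each $t$, at most one $j$ has $|t-t_j|<s/2$. Thus $\limsup_{\lambda\to\infty}\|h_\lambda-h\|_\infty\le(2+\|\sigma\|_\infty)\eta$. $\square$

**Theorem B.2** (Universal approximation, restated). *Suppose that $P_{\mathbf Z}$ and $Q$ have pdfs and $Q$ is $L$-Lipschitz. For every $\epsilon>0$, (5a)–(5c) hold for some Sylvester NCoV $f$ and cdfs $\tilde P,\tilde Q$ with pdfs vanishing outside compact sets $E_p,E_q$, where $f^*$ carries $\tilde P$ to $\tilde Q$. If $d=1$, also $|P_{\mathbf Z}-Q\circ f|<\epsilon$ on $E_p$.*

*Proof.* Choose $\delta\in(0,1)$ with $(1+L\sqrt d)\delta<\epsilon$. By Lusin's theorem, there is a compact $E_p\subset\mathcal B$ such that $\Pr(\mathbf Z\notin E_p)<\delta$ and $f^*|_{E_p}$ is continuous. The set $E_q:=f^*(E_p)$ is then compact.

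Let $\tilde P$ and $\tilde Q$ be the cdfs of $\mathbf Z$ and $f^*(\mathbf Z)$ given the event $\mathbf Z\in E_p$, so that $f^*$ carries $\tilde P$ to $\tilde Q$. These laws are bounded by multiples of the original ones, so they have pdfs, which can be taken to vanish outside $E_p$ and $E_q$. The conditioning changes any probability by at most $\delta$, which proves (5a).

Apply Lemma B.1 to each entry of $f^*(\mathbf z)-\mathbf z$ on $E_p$, and collect the hidden units into one layer. This gives an $f$ of the form (4) with $\|f-f^*\|<\delta$ on $E_p$, proving (5b). With $\mathbf 1$ the all-ones vector, it follows that

$$Q(\mathbf v-\delta\mathbf 1)-\delta\le P_{f(\mathbf Z)}(\mathbf v)\le Q(\mathbf v+\delta\mathbf 1)+\delta\qquad\text{for all }\mathbf v.$$

The Lipschitz bound on $Q$ now gives (5c).

Finally, let $d=1$ and $z\in\mathcal B$. Monotonicity gives

$$\Pr\big(f^*(Z)<f^*(z)\big)\le P_Z(z)\le\Pr\big(f^*(Z)\le f^*(z)\big).$$

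Both ends equal $Q(f^*(z))$, since $Q$ is continuous. Hence $|P_Z-Q\circ f|\le L\delta<\epsilon$ on $E_p$. $\square$

## C Details of the analytical tests

### C.1 Proof of Proposition 4.1

i) Such an $f$ satisfies $f(0)\le f(Z)\le f(1)$, so $f(Z)$ is bounded.

ii) Suppose $f$ is such a map. Let $\mathbf Z'$ be an independent copy of $\mathbf Z$, and let $\mathbf M$ be their entrywise maximum. Since $\mathbf M$ has a pdf on the unit square, it a.s. lies in the set where $f$ preserves order, and a.s. satisfies $f(\mathbf M)\notin(\frac12,\infty)^2$. With probability $\frac14$, however, $f_1(\mathbf Z)>\frac12$ and $f_2(\mathbf Z')>\frac12$. Order preservation then forces $f(\mathbf M)\in(\frac12,\infty)^2$, a contradiction. This obstruction is an instance of Harris's correlation inequality [9].

iii) Let $\mathbf Z$ be standard Gaussian in $\mathbb R^2$, and let the target be the law of $(Z_1,Z_2-3Z_1)$. The conditional quantile map is $f(\mathbf z)=(z_1,z_2-3z_1)$, for which $\mathbf 1^\top J_f\mathbf 1=-1$. $\square$

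### C.2 Proof of Proposition 4.2

First, $f^*$ is injective on a set of full $\tilde P$-probability. If $f^*$ is non-decreasing on a set $D$ of full probability, the closure of $\{(f^*(\mathbf z),\mathbf z):\mathbf z\in D\}$ is monotone. Apply Step 4 of Appendix A to this closure, with Lebesgue measure in place of the law of $\mathbf Z$. The values taken twice on $D$ then lie in a Lebesgue-null set, which is $\tilde Q$-null. If $f^*$ is the conditional quantile map, both laws have continuous conditional cdfs, so the same construction in the opposite direction inverts $f^*$ a.s., one coordinate at a time [16].

Next, a cdf $F$ assigns to the quadrant $(a,\infty)^2$ the mass

$$1-F(a,\infty)-F(\infty,a)+F(a,a).$$

By (5a), $\tilde P$ therefore gives $(\frac45,\infty)^2$ mass at least $\frac1{25}-3\epsilon$, while $\tilde Q$ gives $(\frac12,\infty)^2$ mass at most $3\epsilon$. Consequently,

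$$S:=\big\{\mathbf z\in E_p:\ \min_iz_i>\tfrac45,\ \ \min_if_i^*(\mathbf z)\le\tfrac12\big\}$$

has $\tilde P$-probability at least $\frac1{25}-6\epsilon>0$. Lusin's theorem provides a compact $E\subset S$ of positive probability, hence of positive Lebesgue measure, such that $f^*|_E$ is injective and continuous.

For $\mathbf z\in E$ we have $P_{\mathbf Z}(\mathbf z)\ge\frac{16}{25}$. If $\|\mathbf y-f^*(\mathbf z)\|<\epsilon$, then some entry of $\mathbf y$ is below $\frac12+\epsilon$, and the uniform marginals give $Q_0(\mathbf y)\le\frac12+\epsilon$. The difference is at least $0.135>\frac18$. $\square$

## D Additional related works and comparisons

**Optimal transport.** The closest earlier existence proof is McCann's [13], and the idea of starting from finite optimal matchings is taken from it. The two proofs differ after that point, as Table 1 shows. McCann obtains more, namely a convex potential and uniqueness, and he allows dependent source entries. Theorem 3.1 asks for none of these, and the savings come from not proving them.

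Table 1: Ingredients of the two existence proofs.

| Task | McCann [13] | Appendix A |
|---|---|---|
| Inequality retained | Cycles of every length | Two points |
| Passage to the limit | Weak compactness of couplings, and stability of cyclically monotone supports | One diagonal subsequence |
| Construction of the map | Rockafellar's theorem [14] | A cluster point of a bounded sequence |
| Single-valuedness | A.e. differentiability of convex functions | One point per line, and Fubini's theorem |

**Monotone operators.** It is known that pairwise monotonicity already forces a.e. single-valuedness [18, 1]. Champion and De Pascale [4] show, for general costs, that a given monotone coupling is induced by a map. Those arguments use finer measure theory, and a coupling must be constructed first. Step 4 instead adapts the familiar slicing proof that a convex function has partial derivatives a.e., and applies it with no function present. Step 2 is the usual compactness argument for set convergence, and the normalization in Step 3 is the usual device for local boundedness of monotone operators [15].

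**Multivariate quantiles.** Matching a sample to a reference grid underlies transport-based ranks and quantiles [5, 7]. Segers [17] proves their consistency through set convergence of monotone graphs, and his work is the closest precedent for Steps 2 and 5. His theorem takes the limiting coupling as given and works with maximal cyclically monotone extensions. Here set convergence is applied to the finite matchings themselves, and is used to prove that the map exists.

**Triangular maps.** The Knothe–Rosenblatt map [12, 16] remains the natural choice when triangular structure is wanted. That structure is not part of Theorem 3.1, and by Proposition 4.1(iii) this map cannot in general supply the theorem's monotonicity.
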